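# The optimal error of convex smoothing from below with a bounded number of oracle calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chorobura and Necoara apply coordinate descent to a smooth convex approximation of $F=f+\psi$. When $f$ is quadratic, the forward-backward envelope provides such an approximation with no error. We determine what can be achieved when $f$ is a general $L$-smooth convex function, $\psi$ is a known $\lambda$-Lipschitz convex function, and $F$ has a minimizer of norm at most $R$. We allow any convex minorant of $F$ with coordinate-wise smoothness $K\ge 2L$ whose value can be computed, or estimated without bias and with polynomially bounded variance, from $m$ calls for derivatives of $f$ of all orders. For fixed $m\ge3$ and sufficiently large dimension, the best worst-case error in the optimal value has order $\min\{\lambda,LR/m\}^2/K$. When $\lambda\ll LR/m$ and $K\gg L$, Nesterov's one-call smoothing is optimal including its leading constant. We also treat strongly convex $f$, and show that the dimension threshold must in general be at least exponential in $m$.

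**Keywords:** Convex optimization, smoothing, envelopes, coordinate descent, oracle lower bounds.

## 1 Introduction

We consider composite problems
$$F^*=\min_{x\in\mathbb R^n}F(x):=f(x)+\psi(x),\tag{1}$$
where $f$ is convex with $L$-Lipschitz gradient and $\psi$ is convex and $\lambda$-Lipschitz. The framework of Chorobura and Necoara [1, Assumption 1] replaces $F$ by a convex function $\hat F$ with block coordinate-wise Lipschitz gradient such that $F(\mathcal B(x))-\delta\le \hat F(x)\le F(\mathcal C(x))$ for some maps $\mathcal B,\mathcal C$. The error $\delta$ is written $\gamma D$ there. The map $\mathcal C$ is the identity in three of their four examples and in all their rates for smooth approximations under a growth condition. In that case
$$F^*-\delta\le \hat F(x)\le F(x)\qquad\forall x.\tag{2}$$

Their accelerated method has complexity $\mathcal O(1/\epsilon)$ with Nesterov's smoothing. With the forward-backward envelope it has complexity $\mathcal O(1/\sqrt\epsilon)$, but this result requires a quadratic $f$. We ask how much of the gap a better approximation could close for general $f$.

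One might expect to close nearly all of it. The Moreau envelope of $F$ satisfies (2) with $\delta=0$, and $m$ proximal gradient steps evaluate it with an error exponentially small in $m$. However, the function computed in this way need not be convex. We show that requiring convexity removes the exponential gain.

*Previous work:* Nesterov's smoothing [2] gives $\delta=\lambda^2/(2(K-L))$ with a $K$-Lipschitz gradient. The forward-backward envelope [3] has $\delta=0$ and is convex for convex quadratic $f$ [4]. Themelis, Hermans and Patrinos [5] obtain a convex envelope for general convex $f$ through the change of variables $(I-\gamma\nabla f)^{-1}$. This requires solving an equation in $f$ and is outside our model.

Beck and Teboulle [6] study uniform approximations, and Samakhoana and Grimmer [7] characterize the optimal ones for sublinear functions. Such geometric bounds do not apply to (2), which the Moreau envelope satisfies with no error. Oracle lower bounds for smoothing were proved by Kornowski and Shamir [8], Jordan et al. [9] and Kornowski [10]. They concern nonconvex Lipschitz functions whose nonsmoothness is hidden in the oracle. In (1) the problem is convex and the nonsmooth term is known.

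*Contributions.* Let $f$ be $\mu$-strongly convex, with $0\le\mu\le L/8$, and let $F$ have a minimizer of norm at most $R$. For a small absolute constant $c>0$, put
$$\Lambda_-=c\,\frac{LR}{m}e^{-6m\sqrt{\mu/L}},\qquad \Lambda_+=10\,\frac{LR}{m}e^{-m\sqrt{\mu/L}/12}.$$
We consider schemes that use $m$ derivative calls to evaluate a convex $\hat F$ satisfying (2), with block constants at most $K>L$. Unbiased estimators of polynomially bounded variance are allowed.

(i) For a group norm $\psi$ with $\lambda<\Lambda_-$, every scheme has error at least $(1-\lambda/\Lambda_-)^2\lambda^2/(2K)-o(1)$ as $n\to\infty$ with the other parameters fixed (Theorem 2). This holds for every block partition.

(ii) A recentered Nesterov smoothing has error $\min\{\lambda,\Lambda_+\}^2/(2(K-L))$ for $m\ge3$ (Theorem 1). For $K\ge2L$, this determines the optimal worst-case error in high dimension, up to absolute constants in the prefactor and the exponent (Corollary 1).

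(iii) The large dimension in (i) is necessary. If $\mu\ge L/n$ and $\lambda\le LR$, a randomized scheme with $\mathcal O(\log n)$ calls has $K=2L$ and error $6LR^2/n^2$ (Theorem 4).

The dimension threshold in (i) is not explicit, and we impose no bound on the third derivatives of $f$.

The proof uses Nesterov's tridiagonal quadratic [11] and the technique of hiding random directions in flat regions, due to Woodworth and Srebro [12] (see also [13]). Two further steps are specific to our problem. First, convexity of $\hat F$ in $x$ forces an average of its values to be Lipschitz in a part of $f$, for the uniform norm. Second, a functional with this stability and a bounded number of calls cannot depend on any direction that it learns from the oracle.

*Content.* Section 1.1 contains two auxiliary lemmas. Section 2 defines the schemes and gives the upper bound. Section 3 proves the lower bound. Section 4 derives the consequences for coordinate descent and discusses the dimension.

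### 1.1 Preliminaries

All norms are Euclidean or spectral. We fix an even $C^\infty$ function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. A *flag* is a chain of subspaces $E_0\subseteq\dots\subseteq E_j\subseteq\mathbb R^d$, with orthogonal projectors $\Pi_0,\dots,\Pi_j$.

**Definition 1.** A function $g$ is *adapted* to the flag if $\nabla g(E_{i-1})\subseteq E_i$ for $1\le i\le j$. A possibly vector-valued map $g$ is *$a$-flat* along the flag if $g(p)=g(\Pi_ip)$ whenever $1\le i\le j$ and $\operatorname{dist}(p,E_{i-1})<a$.

The first lemma is the standard logarithmic cutoff.

**Lemma 1.** For each $\varepsilon\in(0,1)$ there is $\kappa(\varepsilon)\in(0,1)$ with the following property. For every subspace $E\subseteq\mathbb R^d$ and every $a>0$, there is a $C^\infty$ function $\chi:\mathbb R^d\to[0,1]$ of the distance to $E$, equal to $1$ up to distance $\kappa(\varepsilon)a$ and to $0$ from distance $a$ on.

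Moreover, let $g_0,g_1\in C^\infty$ have equal values and gradients on $E$. Suppose $\|\nabla^2(g_1-g_0)\|\le A$ on $\Omega$, which is $\mathbb R^d$ or a ball centered at $0$. Then the *blend* $g=(1-\chi)g_0+\chi g_1$ satisfies on $\Omega$
$$|g-g_0|\le Aa^2,\qquad\|\nabla g-\nabla g_0\|\le2Aa,\qquad\|\nabla^2g-(1-\chi)\nabla^2g_0-\chi\nabla^2g_1\|\le\varepsilon A.$$

The second lemma is a version of the argument in [12, 13].

**Lemma 2.** Let $g\in C^\infty$ be $a$-flat along $E_0,\dots,E_m$, and let $Q:\mathbb R^d\to\mathbb R^{n'}$ be a uniformly random linear isometry, with $n'>d$. An algorithm receives $Q|_{E_0}$ and randomness independent of $Q$. It adaptively requests all derivatives of $g\circ Q^T$ at points $p_1,\dots,p_m$ of norm at most $B$. Then $\operatorname{dist}(Q^Tp_j,E_{j-1})<a$ for every $j$, except with probability at most
$$2md\exp\big(-(n'-d)a^2/(2dB^2)\big).$$

Both lemmas are proved in the appendix.

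## 2 Smoothing schemes for composite problems

Fix $\psi$ and a partition of the coordinates into $N$ blocks. Let $\mathcal F$ consist of all $f\in C^\infty(\mathbb R^n)$ such that $\mu I\preceq\nabla^2f\preceq LI$ and $f+\psi$ has a minimizer of norm at most $R$.

**Definition 2.** An *$m$-call scheme* receives $x$ and a random seed. It successively chooses $m$ points of $\mathbb R^n$, receives the value and all derivatives of $f$ at each, and returns a number $Y$. Its choices and output are Borel functions of the available information. They may depend arbitrarily on $n,\psi,\mu,L,R$. The scheme defines $\hat F(x)=\hat F[f](x)=\mathbb E\,Y$.

**Assumption 1.** For every $f\in\mathcal F$, the expectation exists at every $x$, and:

- A.1 $F^*-\delta\le\hat F\le F$.
- A.2 $\nabla\hat F$ is block coordinate-wise Lipschitz with constants at most $K$.
- A.3 $\hat F$ is convex.
- A.4 $\operatorname{Var}Y\le n^\beta L^2R^4$ whenever $\|x\|\le R$, where $\beta\ge1$ is fixed.

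Deterministic schemes satisfy A.4 trivially. Randomized schemes include Gaussian smoothing [14], shifted down by a constant. We charge for evaluating the value of $\hat F$ because the constant function $F^*$ satisfies A.1–A.3 and its gradient costs nothing.

The upper bound combines two known tools: recentering the dual regularizer, as in [15], and FISTA [16].

**Theorem 1.** Let $\psi$ be convex and $\lambda$-Lipschitz, and let $K>L$. A deterministic one-call scheme satisfies Assumption 1 with $\delta=\lambda^2/(2(K-L))$. For $m\ge3$, a deterministic $m$-call scheme satisfies it with $\delta=\Lambda_+^2/(2(K-L))$.

*Proof.* Let $x^*$ be a minimizer with $\|x^*\|\le R$. Put $u^*=-\nabla f(x^*)\in\partial\psi(x^*)$ and $\gamma=1/(K-L)$. For a vector $u_0$ independent of $x$, define
$$\hat F(x)=f(x)+\max_u\Big\{\langle u,x\rangle-\psi^*(u)-\frac\gamma2\|u-u_0\|^2\Big\}.$$
This is a convex minorant of $F$ with $K$-Lipschitz gradient. Taking $u=u^*$ gives $\hat F\ge F^*-\frac\gamma2\|u^*-u_0\|^2$. The choice $u_0=0$ proves the first statement.

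After $j\ge1$ gradient calls from $x_0$, FISTA has gap at most $2L\|x_0-x^*\|^2/(j+1)^2$ [16, Theorem 4.4]. For $\mu>0$, it therefore halves the distance to $x^*$ in $\lfloor4\sqrt{L/\mu}\rfloor$ calls. Starting from $0$, perform $h=\lfloor(m-2)\sqrt{\mu/L}/8\rfloor$ such runs, followed by one run of length $\lceil(m-2)/2\rceil$. These use at most $m-2$ calls. The final point $\bar x$ satisfies
$$\|\nabla f(\bar x)-\nabla f(x^*)\|\le\sqrt{2L(F(\bar x)-F^*)}\le 4LR\,2^{-h}/m\le\Lambda_+.$$
Use the remaining two calls for $u_0=-\nabla f(\bar x)$ and $f(x)$. ∎

## 3 Lower bound for the smoothing error

Write $x=(y,z)$, where $z$ has $n_z=\lfloor n/2\rfloor$ coordinates.

**Theorem 2.** Let $m\ge1$, $0\le\mu\le L/8$, $K\ge L$, $0<\lambda<\Lambda_-$ and
$$0\le\delta<\Big(1-\frac\lambda{\Lambda_-}\Big)^2\frac{\lambda^2}{2K}.\tag{3}$$
There is $n_0$, depending only on $m,\mu,L,R,K,\lambda,\delta,\beta$, such that for $n\ge n_0$ and $\psi(y,z)=\lambda\|z\|$, no $m$-call scheme satisfies Assumption 1, for any block partition.

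The proof occupies this section. By rescaling, assume $L=R=1$. Suppose that such schemes exist for infinitely many $n$, and consider only these $n$, taken large. In Sections 3.1 and 3.2, constants may depend on the fixed parameters but not on $n$.

### 3.1 The hard instances

The variable $y$ hides the region near the minimizer. Within this region, the dependence on $z$ is described by a function $G$ that we will vary.

*Parameters.* Put $\nu=\max\{\mu,1/(8m^2)\}\le1/8$, and define $\sigma>0$ by $\cosh\sigma=1+16\nu$. Let $\xi_i$, for $0\le i\le2m$, be a positive multiple of $\cosh(\sigma(2m+\frac12-i))$, normalized by $\sum_{i\ge1}\xi_i^2=1/16$. The stationarity equations show that $(\xi_i)_{i\ge1}$ minimizes
$$\nu\sum_{i=1}^{2m}s_i^2+\frac1{32}\sum_{i=1}^{2m}(s_i-s_{i-1})^2,\qquad s_0=\xi_0.\tag{4}$$
Set $\tau=(\sum_{i>m}\xi_i^2)^{1/2}$ and $\ell=\tau\sqrt\nu$. Since $\xi_i\le e^{\sigma m}\xi_{i+m}$, we have $\tau\ge e^{-\sigma m}/6$. Also $\sigma m\le m\sqrt{32\nu}\le2+6m\sqrt\mu$. Hence
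$$\ell\ge e^{-6m\sqrt\mu}/(126m).\tag{5}$$
Fix $r\in(0,\ell]$ and $\eta\in(0,\nu/8]$. They will be chosen in Section 3.4, independently of $n$.

*Flattening along lines.* Put $M=\lfloor n^{1/4}\rfloor$. For $0\le k\le M$, let $T_k\subset\mathbb R^2$ be the line spanned by $(1,k\eta/M)$, with projector $P_k$. The sine of the angle between two distinct lines is at least $\eta/(2M)$.

Let $h\in C^\infty(\mathbb R)$ be even, vanish on $[-\rho,\rho]$ and have bounded second derivative. Let $\chi_k$ be the cutoff of Lemma 1 for $T_k$ and $a=\rho\eta/(8M)$. Define
$$h^\flat(w)=h(\|w\|)+\sum_k\chi_k(w)\big[h(\|P_kw\|)-h(\|w\|)\big].$$
Two cutoffs overlap only where $\|w\|\le\rho/2$, and all terms vanish for $\|w\|\le\rho$. Thus $h^\flat$ is locally either zero or a single blend. Its values lie in the range of $h$, and its Hessian eigenvalues lie within $2\varepsilon\sup|h''|$ of the range of $h''$. Moreover,
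$$h^\flat(w)=h(\|P_kw\|)\quad\text{if }\operatorname{dist}(w,T_k)\le\kappa(\varepsilon)\rho\eta/(8M).\tag{6}$$

*The function of $y$.* Let $U=(u_i,u_i')_{i=1}^{2m}$ be a uniformly random orthonormal family in the $y$-space. Put
$$w_0=(\xi_0,0),\qquad w_i=(\langle u_i,y\rangle,\langle u'_i,y\rangle),\qquad\bar w=\frac1\tau\sum_{i>m}\xi_iw_i.$$
Choose an even $\varphi\in C^\infty$ that vanishes on $[-\eta/m,\eta/m]$, has $0\le\varphi''\le1$, and has $\varphi''(t)=1$ for $|t|\ge2\eta/m$. Then $|\varphi'(t)-t|\le2\eta/m$. Let
$$q_0(y)=\frac1{16}\sum_{i=1}^{2m}\varphi^\flat(w_i-w_{i-1}).$$
The tangent plane of $q_0$ at $0$ depends on $U$ only through $u_1$. Apply Lemma 1 with this plane as $g_0$, with $g_1=q_0$, $E=\{0\}$ and $a=B:=2/\kappa(\varepsilon)$. The blend $q_1$ equals $q_0$ for $\|y\|\le2$ and equals the plane for $\|y\|\ge B$.

Put $q(y)=\nu\|y\|^2+q_1(y)$. Fixing $\varepsilon$ to be a sufficiently small multiple of $\nu$ gives
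$$\tfrac74\nu I\preceq\nabla^2q\preceq\tfrac58I.$$
The value $q^*=\min q$ does not depend on $U$.

Next, take $h(t)=1-\zeta(2t/\tau)$ and $\rho=\tau/2$, and put $X(y)=\zeta(\|y\|)h^\flat(\bar w)$. Then $0\le X\le1$, $\|\nabla X\|\le C_0/\tau$ and $\|\nabla^2X\|\le C_0/\tau^2$, with $C_0$ absolute.

*The instances.* Let $\mathcal G_d$ be the convex set of $G\in C^\infty(\mathbb R^d)$ for which $|G|$, $\|\nabla G\|$ and $\|\nabla^2G\|$ are less than $1$ on the closed ball of radius $3$ about $0$. Write $\|G\|_\circ$ for the maximum of $|G|$ on this ball. Let $V:\mathbb R^d\to\mathbb R^{n_z}$ be a uniformly random linear isometry, independent of $U$. Define
$$f_G(y,z)=q(y)+\tfrac14\|z\|^2+b\ell^2X(y)\,\zeta(\|z\|/\ell)\,G(V^Tz/\ell).\tag{7}$$
Since $\ell^2/\tau^2=\nu$, the second derivative of the last term in a direction $(y',z')$ is at most $C_1b(\nu\|y'\|^2+\|z'\|^2)$ in absolute value, with $C_1$ absolute. Fix $b=\min\{1/8,1/(4C_1)\}$, and take $c=b/504$ in the definition of $\Lambda_-$. Then
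$$\tfrac32\nu I\preceq\nabla^2f_G\preceq\tfrac34I.\tag{8}$$

We run the scheme at the equally spaced collinear points
$$x_k=(y_k,rVe_1),\qquad y_k=\sum_{i=1}^{2m}\xi_i\Big(u_i+\frac{k\eta}Mu_i'\Big),\qquad0\le k\le M.$$
They satisfy $\|x_k\|<1$ and $X(y_k)=1$.

**Lemma 3.** The following statements hold.

(i) $q(y_k)\le q^*+2\eta^2/\nu$.

(ii) If $f\in C^\infty$, $\nu I\preceq\nabla^2f\preceq I$ and $|f-q-\frac14\|z\|^2|\le b\ell^2$, then $f\in\mathcal F$ and $|\hat F[f](x_k)-q^*|=\mathcal O(1)$. In particular, this applies to $f_G$.

(iii) Run the scheme on $f_G$ at $x_k$. Except with probability $\mathcal O(e^{-c'\sqrt n})$, with $c'>0$ and uniformly in $G$ and $k$, every query with $\|y\|\le B$ satisfies $\operatorname{dist}(\bar w,T_k)\le\eta\tau/(64M)$.

*Proof.* (i) By (6), stationarity in (4) and the bound on $\varphi'(t)-t$, we have $\|\nabla q(y_0)\|\le\eta$. Since $\|y_k-y_0\|\le\eta$, it follows that $\|\nabla q(y_k)\|\le2\eta$. Strong convexity gives (i). It also shows that the minimizer $y^*$ of $q$ has norm at most $\frac14+\eta/\nu<\frac12$.

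(ii) We have $F(y^*,0)\le q^*+b\ell^2$ and
$$F(x)\ge q^*-b\ell^2+\tfrac\nu2\|x-(y^*,0)\|^2.$$
The minimizer of $F$ is therefore within $2\tau\sqrt b<\frac12$ of $(y^*,0)$, so $f\in\mathcal F$. The bound on $\hat F$ follows from A.1 and (i).

(iii) In the space of $w=(w_1,\dots,w_{2m})$, consider the flag
$$E_j=\{w:\ w_i\in T_k\text{ for all }i\ge j+2\},\qquad0\le j\le m.$$
Suppose $\operatorname{dist}(w,E_{j-1})<a$. Applying $\Pi_j$ leaves the differences $w_i-w_{i-1}$ with $i\le j+1$ unchanged. The other differences and $\bar w$ stay within $2a$ of $T_k$ and keep their projections onto $T_k$. By (6), the pair $(q_0,h^\flat(\bar w))$ is $a$-flat when $a$ is a sufficiently small constant multiple of $1/M$. We also take $a\le\eta\tau/(64M)$.

The restriction $U|_{E_0}$ determines $u_1$ and $y_k$. Given these vectors and $V$, a query with $\|y\|\le B$ can be answered with one query to this pair. Any other query needs no further information, and we replace it by a query at $0$. Lemma 2 now applies, and $\operatorname{dist}(\bar w,T_k)\le\operatorname{dist}(w,E_{j-1})$ for $j\le m$. ∎

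We will compare instances as follows. Let $f,\tilde f$ be random instances satisfying the hypotheses of (ii). Suppose that, except with probability $p$, they agree near every point queried in the run on $f$ at $x_k$. Outside that event, the two runs with the same seed have the same output. By (ii), A.4 and Cauchy–Schwarz,
$$\big|\mathbb E\,\hat F[f](x_k)-\mathbb E\,\hat F[\tilde f](x_k)\big|=\mathcal O\big(n^{\beta/2}\sqrt p\big).\tag{9}$$

### 3.2 Convexity implies stability

Define
$$\Psi_k(G)=\mathbb E\,\hat F[f_G](x_k)-q^*,\qquad\Phi_n(G)=\sum_{k=1}^{M-1}\pi_k\Psi_k(G),\qquad\pi_k=\frac{6k(M-k)}{M^3-M}.$$
The weights sum to $1$, and $\Phi_n$ is bounded uniformly in $n$. Let $\Phi(G)$ be the limit of $\Phi_n(G)$ along a fixed free ultrafilter on the dimensions under consideration. This defines $\Phi$ on every $\mathcal G_d$.

**Lemma 4.** The functional $\Phi$ has the following properties.

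- P.1 There is $C$ such that $|\Phi(G)-\Phi(G')|\le C\|G-G'\|_\circ$ for $G,G'\in\mathcal G_d$.
- P.2 If $J:\mathbb R^d\to\mathbb R^{d'}$ is a linear isometry with $Je_1=e_1$, then $\Phi(G\circ J^T)=\Phi(G)$.
- P.3 If $G$ is $a$-flat, for some $a>0$, along a flag $\mathbb Re_1=E_0\subseteq\dots\subseteq E_m$, then $\Phi(G)=\Phi(G\circ\Pi_m)$.

*Proof.* Property P.2 holds because $VJ$ is uniformly distributed and $VJe_1=Ve_1$.

For P.3, only queries with $\|z\|\le2\ell$ involve $G$. By Lemma 2 with $Q=V$, except with probability exponentially small in $n$, each such query, say the $j$th, has $V^Tz/\ell$ in the open $a$-neighborhood of $E_{j-1}$. The projector $\Pi_m$ maps this neighborhood into itself, so there $G\circ\Pi_m=G\circ\Pi_j=G$. Now use (9).

For P.1, we build an instance that the scheme sees as $f_{G'}$ from $x_k$ and as $f_G$ from $x_{k\pm1}$. Suppose $\Delta=\|G-G'\|_\circ\le1$. For $0<k<M$, put
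$$\theta(w)=\zeta\Big(\frac{16M\operatorname{dist}(w,T_k)}{\eta\|w\|}\Big),\qquad\tilde f=f_G+\theta(\bar w)(f_{G'}-f_G).$$
The difference $f_{G'}-f_G$ vanishes for $\|\bar w\|\le\tau/2$, so $\tilde f\in C^\infty$. Elsewhere, the first two derivatives of $\theta(\bar w)$ are $\mathcal O(M)$ and $\mathcal O(M^2)$.

Taylor's formula with step $\sqrt\Delta$ gives $\|\nabla(G-G')\|\le3\sqrt\Delta$ on the ball of radius $2$. Hence
$$\big\|\nabla^2\tilde f-(1-\theta)\nabla^2f_G-\theta\nabla^2f_{G'}\big\|=\mathcal O\big(M^2\Delta+M\sqrt\Delta\big).$$
By (8), there is a constant $c_1\in(0,1)$ such that $\tilde f$ satisfies the hypotheses of Lemma 3(ii) whenever $\Delta\le c_1/M^2$. In particular, $\hat F[\tilde f]$ is then convex.

Consider a query satisfying the conclusion of Lemma 3(iii) for a line $T_l$. If $\|y\|>B$ or $\|\bar w\|<\tau/2$, all three functions agree nearby. Otherwise, the sine of the angle between $\bar w$ and $T_l$ is at most $\eta/(32M)$. Thus $\theta=1$ nearby if $l=k$, and $\theta=0$ nearby if $l\ne k$.

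Apply convexity of $\hat F[\tilde f]$ at $x_{k-1},x_k,x_{k+1}$, take expectations, and use (9) three times. This gives
$$\Psi_k(G')\le\tfrac12\big(\Psi_{k-1}(G)+\Psi_{k+1}(G)\big)+\mathcal O(M^{-2}).$$
Summation by parts yields
$$\sum_{k=1}^{M-1}\pi_k(\Psi_{k-1}-2\Psi_k+\Psi_{k+1})=\frac{6}{M^3-M}\Big((M-1)(\Psi_0+\Psi_M)-2\sum_{k=1}^{M-1}\Psi_k\Big)=\mathcal O(M^{-2}).$$
Exchanging $G$ and $G'$ as well, we obtain $|\Phi_n(G)-\Phi_n(G')|=\mathcal O(M^{-2})$, uniformly over pairs with $\Delta\le c_1/M^2$.

For a general pair, divide the segment from $G$ to $G'$ into at most $1+M^2\|G-G'\|_\circ/c_1$ such steps. Then $|\Phi_n(G)-\Phi_n(G')|=\mathcal O(\|G-G'\|_\circ+M^{-2})$, and P.1 follows. ∎

### 3.3 Stable functionals cannot use new directions

By P.3, each call can reveal at most one further level of a flag. We now show that stability removes the dependence on all these levels.

**Theorem 3.** Every functional on $\bigcup_d\mathcal G_d$ with properties P.1–P.3 satisfies $\Phi(G)=\Phi(G\circ\Pi_0)$, where $\Pi_0$ is the projector onto $\mathbb Re_1$.

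*Proof.* We prove the following statement by descending induction on $j$, for all $d$ simultaneously.

$(R_j)$: If $G\in\mathcal G_d$ is adapted to $\mathbb Re_1=E_0\subseteq\dots\subseteq E_j$, then $\Phi(G)=\Phi(G\circ\Pi_j)$.

The theorem is $(R_0)$.

*Step 1: proof of $(R_m)$.* By P.1 and P.3, it suffices to approximate $G$ in $\|\cdot\|_\circ$ by flat members of $\mathcal G_d$. For $i=1,\dots,m$ in this order, replace the current function $G$ by
$$(1-\chi)G+\chi\,G\circ\Pi_i,$$
where $\chi$ is the cutoff of Lemma 1 for $E_{i-1}$. The lemma applies because adaptedness makes the two values and gradients agree on $E_{i-1}$. For small $\varepsilon$ and $a$, the new function belongs to $\mathcal G_d$ and is as close to the old one as desired.

The new function is still adapted. Its gradient on $E_{i-1}$ is unchanged. At $p\in E_{l-1}$ with $l>i$, its gradient is a combination of $\nabla G(p)$, a vector in $E_i$, and $p-\Pi_{i-1}p$. All three lie in $E_l$.

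The new function is invariant under $\Pi_i$ in a uniform neighborhood of $E_{i-1}$. In the neighborhoods of $E_{l-1}$ treated earlier, with $l<i$, we have $G\circ\Pi_i=G\circ\Pi_l=G$, so nothing changes there. The final function is therefore flat.

*Step 2: a directional derivative vanishes.* Assume $(R_j)$ with $j\ge1$. Let $G$ be adapted to $E_0,\dots,E_{j-1}$. Put $E=E_{j-1}$ and $Z=E^\perp$, and write points as $(v,s)\in E\oplus Z$. We claim that every $u\in C^\infty$ vanishing on $E$ satisfies
$$\Phi(G+tu)-\Phi(G)=o(t)\qquad(t\downarrow0).\tag{10}$$
The functions $u\cdot(1-\zeta(\|s\|/a))$ tend to $u$ in $\|\cdot\|_\circ$ as $a\to0$. By P.1, we may thus assume that $u$ vanishes in a neighborhood of $E$. Then $u=\langle A,s\rangle$, where $A=us/\|s\|^2$ is $C^\infty$ and also vanishes near $E$.

Add a second copy of $Z$, with variable $s'$, and define
$$\Gamma(v,s,s')=G(v,s)+\varepsilon\langle A(v,s),s'\rangle.$$
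Fix $\varepsilon>0$ so small that $\Gamma\in\mathcal G_{d'}$, where $d'=d+\dim Z$. This function is adapted to $E_0,\dots,E_{j-1},\{s'=0\}$. By $(R_j)$ and P.2,
$$\Phi(\Gamma)=\Phi(G).\tag{11}$$

We now tilt the last subspace of the flag by an angle of order $t$, while changing the function by only $\mathcal O(t^{3/2})$. With the sine applied coordinate-wise in an orthonormal basis of $Z$, put
$$\Gamma_t(v,s,s')=\Gamma(v,s,s')+t^{3/2}\big\langle\nabla_sG(v,0),\sin(s'/\sqrt t)\big\rangle.$$
On the ball of radius $3$, the added term has value $\mathcal O(t^{3/2})$, gradient $\mathcal O(t)$ and Hessian $\mathcal O(t^{1/2})$. Thus $\Gamma_t\in\mathcal G_{d'}$ for small $t$, and P.1 gives
$$\Phi(\Gamma_t)=\Phi(\Gamma)+\mathcal O(t^{3/2}).\tag{12}$$

On $E$ we have $\nabla\Gamma_t=(\nabla_vG,\nabla_sG,t\nabla_sG)$. Moreover, $\nabla_sG=0$ on $E_{j-2}$ when $j\ge2$. Hence $\Gamma_t$ is adapted to $E_0,\dots,E_{j-1},\{s'=ts\}$. The last subspace is the range of the isometry
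$$J_t(v,s)=\Big(v,\frac s{\sqrt{1+t^2}},\frac{ts}{\sqrt{1+t^2}}\Big).$$
By $(R_j)$ and P.2, $\Phi(\Gamma_t)=\Phi(\Gamma_t\circ J_t)$. Since $\langle A,s\rangle=u$,
$$\|\Gamma_t\circ J_t-(G+\varepsilon tu)\|_\circ=\mathcal O(t^{3/2}).$$
Together with P.1, (11) and (12), this gives $\Phi(G+\varepsilon tu)=\Phi(G)+\mathcal O(t^{3/2})$, which proves (10).

*Step 3: proof of $(R_{j-1})$.* Take $u=G\circ\Pi_{j-1}-G$. For $0\le t\le1$, the function $G+tu$ belongs to $\mathcal G_d$ and is adapted to $E_0,\dots,E_{j-1}$. By P.1 and (10), the map $t\mapsto\Phi(G+tu)$ is Lipschitz and has right derivative zero on $[0,1)$. It is therefore constant. ∎

### 3.4 Proof of Theorem 2

Put $S=b\ell/4$. By (5), $S\ge\Lambda_-$. Set
$$\alpha=\lambda/S\in(0,1),\qquad r=\lambda(1-\alpha)/K\le\ell.$$
By (3), we can fix $\eta$ so small that
$$\delta+\frac{2\eta^2}\nu<\frac{\lambda^2(1-\alpha)^2}{2K}.\tag{13}$$
Take $d=2$, $\omega=(\alpha,\sqrt{1-\alpha^2})$ and $G(p)=-\frac14\langle\omega,p\rangle$. Then $G\in\mathcal G_2$.

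For $G\circ\Pi_0$, the last term in (7) is
$$-\lambda X(y)\zeta(\|z\|/\ell)\langle Ve_1,z\rangle\ge-\lambda\|z\|.$$
The corresponding objective satisfies $F\ge q^*$, so A.1 gives
$$\Phi(G\circ\Pi_0)\ge-\delta.\tag{14}$$

The instance $f_G$ depends on $V$ only through $v=V\omega$. Conditionally on $U$ and $v$, we have $Ve_1=\alpha v+\sqrt{1-\alpha^2}\,e$, where $e$ is uniform on the unit sphere of $v^\perp\subset\mathbb R^{n_z}$.

After mollification, $\hat F=\hat F[f_G]$ has a positive semidefinite Hessian with diagonal entries at most $K$. Its Laplacian along $v^\perp$ is thus at most $n_zK$. In dimension $n_z-1$, a function with this bound on its Laplacian has a mean over a sphere of radius $t$ that exceeds its value at the center by at most $n_zKt^2/(2(n_z-1))$. Removing the mollification gives
$$\mathbb E_e\,\hat F(x_k)\le\hat F(y_k,r\alpha v)+\frac{n_z}{n_z-1}\cdot\frac{K(1-\alpha^2)r^2}2.$$
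By A.1, (7) and Lemma 3(i),
$$\hat F(y_k,r\alpha v)\le F(y_k,r\alpha v)\le q^*+\frac{2\eta^2}\nu+\frac{\alpha^2r^2}4-\lambda(1-\alpha)r.$$
Average and pass to the limit. Since $K\ge1$, the choice of $r$ and (13) yield
$$\Phi(G)\le\frac{2\eta^2}\nu-\lambda(1-\alpha)r+\frac{Kr^2}2<-\delta.$$
This contradicts (14) and Theorem 3. ∎

## 4 Consequences for coordinate descent

### 4.1 Convex and strongly convex cases

**Corollary 1.** Fix $m\ge3$, $K\ge2L$, $0\le\mu\le L/8$ and $\lambda>0$. Let $\delta_n^*$ be the supremum, over convex $\lambda$-Lipschitz $\psi$, of the infimal error of an $m$-call scheme satisfying Assumption 1. For all sufficiently large $n$,
$$\frac{\min\{\lambda,\Lambda_-\}^2}{33K}\le\delta_n^*\le\frac{\min\{\lambda,\Lambda_+\}^2}K.$$
If $\lambda<\Lambda_-$, then also
$$\Big(1-\frac\lambda{\Lambda_-}\Big)^2\frac{\lambda^2}{2K}\le\liminf_{n\to\infty}\delta_n^*\le\limsup_{n\to\infty}\delta_n^*\le\frac{\lambda^2}{2(K-L)}.$$

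*Proof.* The upper bounds follow from Theorem 1. For the lower bounds, apply Theorem 2 with $\psi=\frac12\min\{\lambda,\Lambda_-\}\|z\|$ and with $\psi=\lambda\|z\|$, respectively. ∎

As $R\to\infty$, the second pair of bounds no longer depends on $m$. In this regime, a fixed number of additional calls can improve the one-call error only by the factor $K/(K-L)$.

We next compare with the rates in [1]. With uniform sampling, block constants $K$ and initial distance $R$, the accelerated bound of [1, Theorem 6] after $k$ iterations is
$$\frac{2N^2KR^2}{k^2}+\delta.$$
It is at most $\epsilon$ only if $\delta\le\epsilon$ and $k/N\ge R\sqrt{2K/\epsilon}$. Take $\mu=0$, $K\ge L$ and $\lambda=\Lambda_-/2$. In large dimension, Theorem 2 gives $\delta\ge c^2L^2R^2/(33m^2K)$. Consequently,
$$m\cdot\frac kN\ge\frac{c}{5}\cdot\frac{LR^2}\epsilon.$$

Thus, even if only one evaluation of $\hat F$ is charged per $N$ iterations, no scheme in our model with $K\ge L$ improves the order $1/\epsilon$ of this guarantee uniformly over dimensions and $LR$-Lipschitz regularizers. For quadratic $f$, the same quantity is $\mathcal O(1/\sqrt\epsilon)$. The restriction concerns the guarantee obtained through smoothing, since FISTA solves (1) directly in $\mathcal O(1/\sqrt\epsilon)$ calls.

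### 4.2 The role of the dimension

**Theorem 4.** Let $L=R=1$ and $\mu\ge1/n$, and let $\psi$ be convex and $1$-Lipschitz. For $n$ larger than an absolute constant, a scheme with $\mathcal O(\log n)$ calls satisfies Assumption 1 with $K=2$ and $\delta=6/n^2$.

*Proof.* Let $H$ be the Moreau envelope of $F$ with parameter $1$. Then $H\le F$, $\min H=H(x^*)=F^*$, and $\frac\mu2I\preceq\nabla^2H\preceq I$ almost everywhere. Put $\varrho(x)=(1+\|x\|^2)^{1/2}$.

Apply proximal gradient steps of length $1$ to the problem defining $H(x)$, treating $\psi+\frac12\|\cdot-x\|^2$ as the proximal term and starting from $x$. Each step halves the distance to the solution, which is initially at most $\|x-x^*\|\le\sqrt2\varrho(x)$. The gap after a step is at most half the squared distance before it. Hence $\mathcal O(\log n)$ calls give a value $\tilde H(x)$ with $|\tilde H-H|\le n^{-12}\varrho^2$.

For a standard Gaussian vector $g$, return
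$$Y=\tilde H(x')-n^{-2}\varrho(x)^2,\qquad x'=x+n^{-3}\varrho(x)g.$$
Its variance is $\mathcal O(1)$ on the unit ball.

Since $\|\nabla\varrho\|\le1$ and $\|\nabla^2\varrho\|\le1/\varrho$, the chain rule shows that the Hessian of $x\mapsto\mathbb EH(x')$ is within $\mathcal O(n^{-2})$ of $\mathbb E\nabla^2H(x')$. For the remainder $\mathbb E(\tilde H-H)(x')$, we differentiate the density $p_x$ of $x'$ instead. It satisfies
$$\|\nabla_x^2p_x\|=\mathcal O\big(n^6\varrho(x)^{-2}(n+\|g\|^2)^2\big)\,p_x.$$
As $\varrho(x')\le\varrho(x)(1+n^{-3}\|g\|)$, the Hessian of the remainder is $\mathcal O(n^{-4})$. Therefore $0\preceq\nabla^2\hat F\preceq2I$ for large $n$.

Finally, $0\le\mathbb EH(x')-H(x)\le n^{-5}\varrho(x)^2/2$, so $H-2n^{-2}\varrho^2\le\hat F\le H$. The inequalities $\varrho(x)^2\le3+2\|x-x^*\|^2$ and $H(x)\ge F^*+\frac\mu4\|x-x^*\|^2$ give $\hat F\ge F^*-6/n^2$. ∎

In particular, take $L=R=1$, $\mu=1/(8m^2)$, $K=2$, $\lambda=\Lambda_-/2$ and $\delta=\Lambda_-^2/66$ in Theorem 2. This error has order $m^{-2}$, so Theorem 4 forces $n_0\ge e^{\Omega(m)}$.

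## 5 Conclusions

We have determined, in high dimension and for $K\ge2L$, the optimal error of convex smooth minorants of $f+\psi$ that are evaluated with a bounded number of derivative calls. Up to constants, including the constant in the exponent when $\mu>0$, the best use of these calls is to estimate a dual solution and center Nesterov's smoothing there.

Our lower bound does not cover a general map $\mathcal C$, a proximal oracle for $f$, or classes with a prescribed bound on third derivatives. We also leave open the exact dimension threshold, which may be much smaller for deterministic schemes.

## Appendix

**Proof of Lemma 1.** Write $t=\operatorname{dist}(p,E)$. Fix a $C^\infty$ function $\vartheta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\kappa\le1/e$, put $\chi=\vartheta(\ln(t/a)/\ln\kappa)$, extended by $1$ on $E$. With an absolute constant $C$,
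$$\|\nabla\chi\|\le\frac C{t|\ln\kappa|},\qquad\|\nabla^2\chi\|\le\frac C{t^2|\ln\kappa|}.$$
The segment from $p\in\Omega$ to its projection onto $E$ lies in $\Omega$. Hence $|g_1-g_0|\le At^2/2$ and $\|\nabla(g_1-g_0)\|\le At$. The product rule gives all three estimates when $3C/|\ln\kappa|\le\varepsilon$. ∎

**Proof of Lemma 2.** Consider an auxiliary run in which the $j$th query is answered using $g\circ\Pi_j\circ Q^T$. This function depends only on $Q|_{E_j}$. Thus $p_j$ depends only on $Q|_{E_{j-1}}$ and the independent randomness.

Condition on these data. For a unit vector $e\perp E_{j-1}$, the vector $Qe$ is uniform on the unit sphere of a space of dimension at least $n'-d$. The spherical cap bound gives
$$\mathbb P\big(|\langle Qe,p_j\rangle|\ge a/\sqrt d\big)\le2\exp\big(-(n'-d)a^2/(2dB^2)\big).$$
A union bound over $j$ and over an orthonormal basis of $E_{j-1}^\perp$ proves the assertion for the auxiliary run. On this event, flatness and induction on $j$ show that the auxiliary and actual runs coincide. ∎
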